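\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PHL}{\ensuremath{\mathtt{PHL}}}
\newcommand{\THL}{\ensuremath{\mathtt{THL}}}
\newcommand{\monus}{\mathbin{\dot{-}}}
\newcommand{\cskip}{\mathtt{skip}}
\newcommand{\ifelse}[3]{\mathtt{if}\;#1\;\mathtt{then}\;#2\;\mathtt{else}\;#3}
\newcommand{\while}[2]{\mathtt{while}\;#1\;\mathtt{do}\;#2}
\newcommand{\htriple}[3]{\{#1\}\,#2\,\{#3\}}
\newcommand{\rl}[3]{\dfrac{#1}{#2}\;\mbox{(#3)}}
\newcommand{\fn}[1]{\mathsf{#1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\proofpart}[1]{\medskip\noindent\textbf{#1.}}

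\title{Quantifier-Free Cyclic Proofs in Hoare Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Axiomatic Hoare logic over the natural numbers is relatively complete only if its intermediate assertions may define undecidable sets. We prove that cyclic Hoare logic is relatively complete with \emph{quantifier-free} assertions over addition, multiplication and truncated subtraction. This holds for partial correctness of programs with polynomial assignments and equality tests, including all register machines, against quantifier-free specifications. Given a rule for case distinction, a valid total correctness triple of this kind has a quantifier-free cyclic proof exactly when its running time has a primitive recursive bound. With that rule, both results extend to programs with order tests, provided that cycles which make progress need not execute a command.

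The proofs rest on a real-time form of the Davis--Putnam--Robinson--Matiyasevich theorem: for programs with equality tests, a Diophantine witness to the computation so far can be maintained with a constant number of arithmetic operations per step. We prove this from scratch, using Vieta jumping on Markov--Hurwitz equations and Pell equations over imaginary quadratic rings.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A proof in Hoare logic~\cite{Hoare} consists largely of assertions that occur neither in the program nor in its specification, above all the loop invariants. Cook's theorem~\cite{Cook} guarantees that suitable assertions exist in first-order arithmetic, where quantifiers can range over codes of computations. Some such complexity is unavoidable. Apt, Bergstra and Meertens~\cite{ABM} showed that even the class of all decidable assertions is incomplete, and Blass and Gurevich~\cite{BG} found a single loop whose correctness has only undecidable invariants.

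Cyclic proof is often proposed as a way around the problem of finding invariants. In the cyclic Hoare logic of Brotherston, Le, Desai and Oda~\cite{BLDO}, a loop is merely unfolded, and a branch of the proof may be closed by linking it to an earlier judgement. A substitution rule helps to make the two judgements match:
\[
\rl{\htriple{P\wedge\neg B}{D}{Q}\qquad\htriple{P\wedge B}{C;\while{B}{C};D}{Q}}{\htriple{P}{\while{B}{C};D}{Q}}{CInv}
\qquad
\rl{\htriple{P}{D}{Q}}{\htriple{P\theta}{D}{Q\theta}}{Sub}
\]
However, the completeness proof in~\cite{BLDO} translates axiomatic proofs into cyclic ones, and so inherits all of Cook's assertions. It leaves open whether cyclic proofs can, in general, manage with simpler ones.

In this paper we show that they can manage with polynomial equations and inequalities. Call a program \emph{algebraic} if it uses addition, multiplication and equality tests freely, but subtraction and order tests only against constants. This class is Turing complete. Our main result (Theorem~\ref{thm:partial}) is the following.
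\begin{quote}
\emph{Every valid partial correctness triple with an algebraic program and quantifier-free pre- and postconditions has a cyclic proof in which all assertions are quantifier-free formulas over $+$, $\times$ and $\monus$.}
\end{quote}
The axiomatic system cannot prove all these triples even with every decidable predicate at its disposal. We also determine which total correctness triples have quantifier-free cyclic proofs with case distinction, and we treat arbitrary programs under a relaxed soundness condition. Figure~\ref{fig:map} summarises the results.

The idea is that a cycle through (Sub) updates the logical variables of an assertion, so these variables can carry the witnesses of an existential invariant. By the Davis--Putnam--Robinson--Matiyasevich (DPRM) theorem~\cite{DPR,Mat}, the reachable states do form an existential invariant. But this is far from enough. Every cycle must execute a command, so each new witness has to be obtained from the previous one by a \emph{fixed} tuple of expressions. In particular, after a fixed number of steps the witnesses can be only polynomially large in the input, whereas those of the standard proofs are at least exponentially large. The update must also succeed on every tuple satisfying the assertion, whether or not that tuple was ever computed. Most of the paper is devoted to a new proof of the DPRM theorem whose witnesses have these properties (Theorem~\ref{thm:realtime}).

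Section~\ref{sec:pl} fixes the programming language and Section~\ref{sec:hoare} the proof systems. Section~\ref{sec:cert} states the real-time theorem and reduces it to computations of known length, which are handled in Sections~\ref{sec:pell} and~\ref{sec:markov}. Section~\ref{sec:complete} derives the completeness theorems, and Section~\ref{sec:conclusion} discusses related work and open questions.

\begin{figure}[t]
\centering\small
\begin{tabular}{lllll}
\hline
Logic & Proofs & Programs & Valid triples that are provable & \\
\hline
\PHL & axiomatic & algebraic & not all & Prop.~\ref{prop:abm}\\
\PHL & cyclic & algebraic & all & Thm.~\ref{thm:partial}\\
\THL & cyclic, with (Case) & algebraic & those with primitive recursive time & Thm.~\ref{thm:total}\\
\PHL & relaxed, with (Case) & all & all & Thm.~\ref{thm:relaxed}\\
\THL & relaxed, with (Case) & all & those with primitive recursive time & Thm.~\ref{thm:relaxed}\\
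\hline
\end{tabular}
\caption{\label{fig:map}Provability with quantifier-free assertions in partial (\PHL) and total (\THL) Hoare logic. The first row is essentially due to~\cite{ABM}.}
\end{figure}

\section{Programming language}
\label{sec:pl}

We use the while language of~\cite{BLDO} with a fixed signature, in which $k$ ranges over numerals and $\monus$ is truncated subtraction:
\[\begin{array}{rl}
E ::= & x \mid k \mid E+E \mid E\times E \mid E\monus E \\
B ::= & E=E \mid E\le E \mid \neg B \mid B\wedge B \\
C ::= & \cskip \mid x:=E \mid C;C \mid \ifelse{B}{C}{C} \mid \while{B}{C}
\end{array}\]
A \emph{state} $\sigma$ maps variables to $\N$. We treat sequencing as associative and append a final $\cskip$ to each program. A \emph{continuation} $D$ is a sequence of commands ending in $\cskip$, and a \emph{configuration} is a continuation together with a state. One \emph{step} takes
\begin{itemize}
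\item $\cskip;D$ to $D$, and $x:=E;D$ to $D$, in the latter case updating $x$;
\item $(\ifelse{B}{C_1}{C_2});D$ to $C_1;D$ if $B$ holds, and to $C_2;D$ otherwise;
\item $(\while{B}{C});D$ to $C;(\while{B}{C});D$ if $B$ holds, and to $D$ otherwise.
\end{itemize}
Execution ends at the continuation $\cskip$, and its \emph{running time} is the number of steps taken. Each program gives rise to finitely many continuations.

\begin{definition}[Algebraic program]
A program is \emph{algebraic} if $E'$ is a numeral in each of its subexpressions $E\monus E'$, and one side is a numeral in each of its tests $E\le E'$.
\end{definition}

Every register machine can be written as an algebraic program.

In Sections~\ref{sec:cert}--\ref{sec:markov} it is convenient to work over $\Z$. There, a \emph{condition} is a Boolean combination of polynomial equations and inequalities with integer coefficients. A map is \emph{piecewise polynomial} if it is given by finitely many cases, each selected by a condition and computed by integer polynomials. It is \emph{algebraic} if these conditions involve equations only. Both classes of maps are closed under composition. We write $\|\cdot\|$ for the maximum norm.

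Number the continuations of a program with $d$ variables, writing $\#D$ for the number of $D$, so that configurations become points of $\N^{1+d}$. If the program is algebraic, then its step function, taken to fix final configurations, is the restriction of an algebraic map. Indeed, over $\N$ the test $E\le k$ means $E=0\vee\dots\vee E=k$, and $E\monus k$ is $0$ or $E-k$ according to the outcome of this test.

\section{Axiomatic and cyclic proofs in Hoare logic}
\label{sec:hoare}

A triple $\htriple{P}{C}{Q}$ is \emph{valid in} \PHL{} if every terminating execution of $C$ from a state satisfying $P$ ends in a state satisfying $Q$. It is \emph{valid in} \THL{} if, moreover, all executions from such states terminate. Variables not occurring in $C$ are called \emph{logical}. The quantifier-free assertions are just the Boolean conditions $B$, and a proof is \emph{quantifier-free} if all its assertions are. As usual for relative completeness, any true entailment $P\models P'$ may serve as a side condition. In a quantifier-free proof these are universal sentences about $\N$.

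We first recall why the axiomatic system needs complicated assertions.

\begin{proposition}[Incompleteness, after~\cite{ABM}]
\label{prop:abm}
There is an algebraic program $C$ such that $\htriple{\mathit{true}}{C}{\mathit{false}}$ is valid in \PHL{} but has no axiomatic proof whose assertions are all decidable.
\end{proposition}

\begin{proof}
Let $A_1,A_2$ be disjoint recursively enumerable sets that no decidable set separates. Let $C_i$ be an algebraic program that terminates exactly when $x\in A_i$, leaving $x$ unchanged and its other variables zero. Wrap each $C_i$ in a trivial conditional, so that it is a single command, and put $C=C_1;C_2$. An axiomatic proof must use the sequencing rule, and so contains an assertion $R$ for which $\htriple{\mathit{true}}{C_1}{R}$ and $\htriple{R}{C_2}{\mathit{false}}$ are valid. Setting all variables but $x$ to zero in $R$ defines a set that contains $A_1$ and avoids $A_2$.
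\end{proof}

The cyclic rules are shown in Figure~\ref{fig:rules}. The first seven are those of~\cite{BLDO}. We allow simultaneous substitutions, which reduce to single ones by renaming. The rule (Name) is used in~\cite{BLDO} as a form of consequence with a fresh variable. We list it separately so that no quantifier is hidden in an entailment, and we need it only at the root of a proof, to name the initial values. The rule (Case) is an addition, and is available only where we say so. The \emph{symbolic execution rules} are (CSkip2), (C:=), (CIf) and (CInv).

\begin{figure}[t]
\small
\begin{gather*}
\rl{}{\htriple{P}{\cskip}{P}}{CSkip}
\qquad
\rl{\htriple{P}{D}{Q}}{\htriple{P}{\cskip;D}{Q}}{CSkip2}
\qquad
\rl{\htriple{P[x'/x]\wedge x=E[x'/x]}{D}{Q}}{\htriple{P}{x:=E;D}{Q}}{C:=}
\\[2ex]
\rl{\htriple{P\wedge B}{C_1;D}{Q}\quad\htriple{P\wedge\neg B}{C_2;D}{Q}}{\htriple{P}{(\ifelse{B}{C_1}{C_2});D}{Q}}{CIf}
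\qquad
\rl{P\models P'\quad\htriple{P'}{D}{Q'}\quad Q'\models Q}{\htriple{P}{D}{Q}}{C$\models$}
\\[2ex]
\rl{\htriple{P\wedge\neg B}{D}{Q}\quad\htriple{P\wedge B}{C;(\while{B}{C});D}{Q}}{\htriple{P}{(\while{B}{C});D}{Q}}{CInv}
\qquad
\rl{\htriple{P}{D}{Q}}{\htriple{P\theta}{D}{Q\theta}}{Sub}
\\[2ex]
\rl{\htriple{P\wedge z=E}{D}{Q}}{\htriple{P}{D}{Q}}{Name}
\qquad
\rl{\htriple{P\wedge B}{D}{Q}\quad\htriple{P\wedge\neg B}{D}{Q}}{\htriple{P}{D}{Q}}{Case}
\end{gather*}
\caption{\label{fig:rules}Cyclic proof rules. The variables $x'$ and $z$ are fresh. No variable of $D$ is replaced by $\theta$ or occurs in an expression that $\theta$ substitutes.}
\end{figure}

A \emph{pre-proof} is a finite derivation in which each open leaf is linked back to an interior node with the same judgement. Paths run from conclusions to premises and follow these links. As in~\cite{BLDO}, traces are modelled on Simpson's~\cite{Simpson}.

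\begin{definition}[Trace]
Let $P_0,P_1,\dots$ be the preconditions along a path. An expression $E'$ is a \emph{precursor} of $E$ at $j$ if the rule at $j$ is (Sub) and $E=E'\theta$, or it is (C:=) and $E'=E[x'/x]$, or it is another rule and $E'=E$. A \emph{trace} is a sequence of expressions $E_j$ occurring in $P_j$ such that, for each $j$, there is a precursor $E'$ of $E_j$ for which either $E_{j+1}=E'$, or $E_{j+1}<E'$ is a conjunct of $P_{j+1}$. In the second case the trace \emph{progresses}.
\end{definition}

\begin{definition}[Cyclic proof]
An infinite path is \emph{executing} if it has infinitely many symbolic execution rules, and \emph{descending} if some trace along a tail of it progresses infinitely often. A pre-proof is a \emph{cyclic proof} in \PHL{} if every infinite path is executing, and in \THL{} if every infinite path is both executing and descending. It is a \emph{relaxed proof} in \PHL{} if every infinite path is executing or descending, and in \THL{} if every infinite path is descending.
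\end{definition}

The conditions on cyclic proofs are those of~\cite{BLDO}. Conditions like the relaxed ones appear in~\cite{BBC,TB}.

\begin{example}
Let $C$ be $\while{x\ne 2y+1}{x:=x+2}$. The triple $\htriple{x=0}{C}{\mathit{false}}$ holds because $x$ stays even. It has no quantifier-free invariant: an invariant must hold for all even $x$ and fail for all odd $x\le 2y+1$, but a quantifier-free formula changes its truth value boundedly often as $x$ varies. In a cyclic proof, (C$\models$) and (Sub) reduce the triple to $\htriple{x=2n}{C}{\mathit{false}}$. One pass through the loop leads to $\htriple{x=2(n+1)}{C}{\mathit{false}}$, and (Sub) closes the cycle. Thus the proof maintains a witness for $\exists n.\,x=2n$.
\end{example}

\begin{proposition}[Soundness]
\label{prop:sound}
A triple with a cyclic or relaxed proof in \PHL{} (resp.\ \THL), possibly using (Case), is valid in \PHL{} (resp.\ \THL).
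\end{proposition}

\begin{proof}
Let $\sigma$ satisfy the root precondition. We construct the \emph{path of $\sigma$}, along with states $\sigma_j\models P_j$. At a symbolic execution rule we perform one step, saving the old value of $x$ in $x'$ for an assignment. At (Sub) and (Name) we give the logical variables the values of the corresponding expressions. Otherwise we keep the state. At a branching rule we follow the value of $B$. Along this path the value of a trace never increases, and it drops at each progress point.

If the path is finite, it ends at (CSkip). Working back to the root, and using the side conditions on variables, we see that execution from each $\sigma_j$ terminates and establishes the postcondition at $j$. If the path is infinite, it cannot be descending. Then the proof is in \PHL{} and the path is executing, so the program diverges from $\sigma$.
\end{proof}

\section{Real-time certificates}
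\label{sec:cert}

Our main technical result does not mention Hoare logic. Letters such as $x,y,w$ now denote tuples of integers.

\begin{theorem}[Real-time certificates]
\label{thm:realtime}
From an algebraic map $f:\Z^d\to\Z^d$ one can compute a condition $J(x,y,w)$ and piecewise polynomial maps $\fn{init}$ and $\fn{next}$ such that, for all $x,y,w$:
\begin{enumerate}
\item[(a)] $J(x,x,\fn{init}(x))$ holds;
\item[(b)] $J(x,y,w)$ implies $J(x,f(y),\fn{next}(x,w))$;
\item[(c)] $J(x,y,w)$ implies that $y=f^t(x)$ for some $t\ge0$.
\end{enumerate}
\end{theorem}

It follows that $\exists w.\,J(x,y,w)$ defines reachability. Taking $f$ to be the step function of a register machine, we recover the DPRM theorem, which our proof does not assume.

We shall first solve the problem when a time horizon $T$ is known and $O(T)$ steps of preparation are allowed. The preparation needs a quantifier-free invariant of its own, which leads to the following notion.

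\begin{definition}[Routine]
Let $\Omega$ be any set of pairs $(a,T)$, with $a$ a tuple of integers and $T\ge1$. A \emph{routine} on $\Omega$ of \emph{length} $cT$, for a constant integer $c\ge1$, consists of piecewise polynomial maps $\fn{start},\fn{step}$ and a condition $I$ such that, for all $(a,T)\in\Omega$:
\begin{enumerate}
\item[(R1)] $I(a,T,0,\fn{start}(a,T))$ holds;
\item[(R2)] for all $w$ and $0\le j<cT$, if $I(a,T,j,w)$ then $I(a,T,j+1,\fn{step}(a,T,j,w))$.
\end{enumerate}
The routine \emph{guarantees} a property of $a,T,w$ if that property holds whenever $(a,T)\in\Omega$ and $I(a,T,cT,w)$.
\end{definition}

Routines can be run in sequence. Suppose that a routine of length $cT$ guarantees $(a',\kappa T)\in\Omega'$, where $a'$ is a piecewise polynomial function of $a,T,w$ and $\kappa$ is a constant. Given a second routine on $\Omega'$, with invariant $I'$ and constant $c'$, we obtain a routine of length $(c+c'\kappa)T$. Its invariant is $I(a,T,j,w)$ for $j<cT$, and
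\[
I(a,T,cT,w)\wedge I'(a',\kappa T,j-cT,w')
\]
for $j\ge cT$. The last step of the first routine also initialises $w'$, and afterwards only $w'$ changes. The retained first conjunct ensures that (R1) and (R2) apply to the second routine.

Invariants will contain congruences. By $u\equiv u'\pmod m$ we then mean $u-u'=mr$, where the quotient $r$ is an extra component of $w$ that we do not display. We say that a congruence is established or preserved \emph{formally} if the argument is valid in the polynomial ring over $\Z$ in the quantities involved. The new quotient is then a polynomial in the old data, so the routine can compute it. The typical case is that one polynomial $g$ is applied to both sides, since $m$ divides $g(u'+mr)-g(u')$ in $\Z[u',m,r]$.

\begin{proposition}[Known horizon]
\label{prop:horizon}
From an algebraic map $f$ one can compute a routine on $\{(x,T):x\in\Z^d,\ T\ge1\}$, of length $(c+1)T$ for some $c$, and a subtuple $\fn{out}(w)$ of $w$, such that $I(x,T,cT+j,w)$ implies $\fn{out}(w)=f^j(x)$ whenever $0\le j\le T$.
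\end{proposition}

This is proved in Section~\ref{sec:markov}. To remove the horizon we use global rebuilding, as for dynamic data structures~\cite{Overmars}: while one certificate is in use, another with twice the horizon is prepared at a higher speed.

\begin{proof}[Proof of Theorem~\ref{thm:realtime} from Proposition~\ref{prop:horizon}]
Let $w=(t,N,w_1,w_2)$, and put
\[
j(t,N)=\min\bigl((4c+2)(t+1-N),\ 4cN+t\bigr).
\]
Define $J(x,y,w)$ to be
\[
1\le N\le t+1<2N\ \wedge\ I(x,2N,2cN+t,w_1)\ \wedge\ I(x,4N,j(t,N),w_2)\ \wedge\ y=\fn{out}(w_1).
\]
By the proposition, $J$ implies $y=f^t(x)$, which gives (c). For (a), take $t=0$, $N=1$ and $w_2=\fn{start}(x,4)$, and obtain $w_1$ by $2c$ steps from $\fn{start}(x,2)$.

The map $\fn{next}$ increments $t$, advances $w_1$ by one step, and advances $w_2$ by $j(t+1,N)-j(t,N)$ steps. This number lies between $1$ and $4c+2$, so the map is piecewise polynomial. Neither routine runs past its length, so (R2) preserves both invariants. If the new value $t'$ of $t$ satisfies $t'+1<2N$, we have (b). Otherwise $t'+1=2N$, and therefore
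\[
j(t',N)=4cN+t'\qquad\mbox{and}\qquad j(t',2N)=0.
\]
In this case $\fn{next}$ also replaces $(N,w_1,w_2)$ by $(2N,w_2,\fn{start}(x,8N))$, and (b) holds again.
\end{proof}

\section{Certificates for exponentiation}
\label{sec:pell}

This section constructs a routine whose output is guaranteed to be close to $a^{2^T}$. We use the polynomials $\alpha_k(a)\in\Z[a]$ familiar from Matiyasevich's proof~\cite{Mat}, defined for $k\in\Z$ by
\[
\alpha_0=0,\qquad\alpha_1=1,\qquad\alpha_{k+1}=a\alpha_k-\alpha_{k-1}.
\]
Write $\pi_k(a)=(\alpha_k(a),\alpha_{k+1}(a))$. For a pair $p=(p_0,p_1)$, put
\[
N_a(p)=p_0^2-ap_0p_1+p_1^2,\quad
\fn{suc}_a(p)=(p_1,\ ap_1-p_0),\quad
\fn{dbl}_a(p)=(2p_0p_1-ap_0^2,\ p_1^2-p_0^2).
\]
The following standard facts are consequences of the recurrence. We have $\alpha_{-k}=-\alpha_k$, $\pi_k(2)=(k,k+1)$ and $N_a(\pi_k)=1$. The maps $\fn{suc}_a$ and $\fn{dbl}_a$ take $\pi_k$ to $\pi_{k+1}$ and $\pi_{2k}$ respectively. Moreover,
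\begin{equation}
\label{eq:alpha}
\alpha_{l-i}=\alpha_l\alpha_{i+1}-\alpha_{l+1}\alpha_i,
\qquad\mbox{and}\qquad
\lambda^k=\alpha_k\lambda-\alpha_{k-1}\ \mbox{ in }\ \Z[\lambda]/(\lambda^2-a\lambda+1).
\end{equation}
For integers $a\ge4$ the sequence $\alpha_k$ is strictly increasing, and $(a-1)^k\le\alpha_{k+1}\le a^k$ for $k\ge0$.

\begin{lemma}[Descent]
\label{lem:descent}
Let $\mathcal O$ be a subring of $\mathbb C$ in which $|\eta|^2$ is always an integer, and let $b\in\mathcal O$ with $|b|>3$. The solutions of $N_b=1$ in $\mathcal O^2$ are the pairs $\pm\pi_l(b)$ with $l\in\Z$.
\end{lemma}

\begin{proof}
The set of pairs $\pm\pi_l(b)$ contains all solutions with a zero entry. It is closed under swapping the entries, and under the involution $(\eta,\eta')\mapsto(\eta,\eta'')$, where $\eta''=b\eta-\eta'$. Take a solution with $0<|\eta|\le|\eta'|$. By induction on $|\eta|^2+|\eta'|^2$, it suffices to show that $|\eta''|<|\eta'|$. If not, then $r=|\eta'/\eta|$ and $r'=|\eta''/\eta|$ are both at least $1$. Also $rr'\le2$, because $\eta'\eta''=\eta^2-1$. Hence $|b|\le r+r'\le1+rr'\le3$, a contradiction.
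\end{proof}

\begin{lemma}[Matiyasevich~\cite{Mat}]
\label{lem:div}
Let $a\ge4$, $\nu\ge2$ and $v=\alpha_\nu(a)$. If $v^2$ divides $\alpha_m(a)$, then $v$ divides $m$.
\end{lemma}

\begin{proof}
We may assume $m>0$. Write $m=q\nu+r$ with $0\le r<\nu$. By~\eqref{eq:alpha}, $\lambda^\nu=s+v\lambda$, where $s=-\alpha_{\nu-1}$ is coprime to $v$. Thus $\alpha_m\equiv s^q\alpha_r\pmod v$, which forces $r=0$. The binomial theorem now gives $\alpha_m\equiv qs^{q-1}v\pmod{v^2}$, so $v$ divides $q$.
\end{proof}

Lower bounds on an index are easy to certify. For $a\ge4$, let $\fn{Low}(a,k,p)$ be the condition
\[
N_a(p)=1\ \wedge\ 0\le p_0<p_1\ \wedge\ p\equiv(k,k+1)\pmod{a-2}.
\]
By Lemma~\ref{lem:descent}, it implies that $p=\pi_i(a)$ for some $i\ge0$ with $i\equiv k\pmod{a-2}$. Hence $i\ge k$ whenever $0\le k<a-2$. The condition is preserved by the updates $(k,p)\mapsto(k+1,\fn{suc}_a(p))$ and $(k,p)\mapsto(2k,\fn{dbl}_a(p))$, and its congruence is preserved formally.

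To determine the index exactly, we run the recurrences for $2$ and for $a$ together in a quadratic ring. Let $v=\alpha_\nu(a)$ with $a\ge4$ and $\nu\ge2$, and let $\zeta\in\mathbb C$ be a root of $\zeta^2-\zeta+v^2$. There are two ring homomorphisms $\varphi_0,\varphi_1:\Z[\zeta]\to\Z/v^2\Z$, sending $\zeta$ to $0$ and to $1$. Put $b=2+(a-2)\zeta$, so that $\varphi_0(b)=2$ and $\varphi_1(b)=a$. Since $|r+s\zeta|^2=r^2+rs+v^2s^2$, Lemma~\ref{lem:descent} applies to $\Z[\zeta]$ and $b$. For $\eta\in\Z[\zeta]^2$, represented by four integers, let $\fn{Exact}(a,v,k,p,\eta)$ be the condition
\[
N_a(p)=1\ \wedge\ 0\le p_0<p_1\le v\ \wedge\ N_b(\eta)=1\ \wedge\
\varphi_0(\eta)\equiv(k,k+1)\ \wedge\ \varphi_1(\eta)\equiv p,
\]
where both congruences are modulo $v^2$.

\begin{lemma}[Exact index]
\label{lem:exact}
If $0\le k<\nu$ and $\fn{Exact}(a,v,k,p,\eta)$ holds, then $p=\pi_k(a)$. The condition is preserved on passing to $(k+1,\fn{suc}_a(p),\fn{suc}_b(\eta))$ if $k+1<\nu$, and to $(2k,\fn{dbl}_a(p),\fn{dbl}_b(\eta))$ if $2k<\nu$. Its congruences are preserved formally.
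\end{lemma}

\begin{proof}
By Lemma~\ref{lem:descent}, $p=\pi_i(a)$ with $0\le i<\nu$, and $\eta=\pm\pi_l(b)$ for some $l$. Applying $\varphi_0$ gives $\pm(l,l+1)\equiv(k,k+1)$. So the sign is positive and $l\equiv k\pmod{v^2}$. Applying $\varphi_1$ gives $\pi_l(a)\equiv\pi_i(a)$, so $v^2$ divides $\alpha_{l-i}(a)$ by~\eqref{eq:alpha}. By Lemma~\ref{lem:div}, $l\equiv i\pmod v$. Therefore $k\equiv i\pmod v$, and $k=i$ because both are less than $\nu\le v$.

The updates preserve both equations. They preserve the inequalities because the new index is less than $\nu$. Finally, $\varphi_0$ and $\varphi_1$ are still homomorphisms when $v$ is an indeterminate, so the congruences are preserved formally.
\end{proof}

Put $\fn{pow}(a,T)=\alpha_{2^T+1}(a)$, so that $(a-1)^{2^T}\le\fn{pow}(a,T)\le a^{2^T}$ for $a\ge4$.

\begin{proposition}[Powers]
\label{prop:pow}
\begin{enumerate}
\item[(i)] There is a routine on $\{T\ge1\}$ with an output guaranteed to be at least $2^{T+2}$.
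\item[(ii)] There is a routine on $\{(a,T):T\ge1,\ a\ge2^{T+2}\}$ with an output guaranteed to equal $\fn{pow}(a,T)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Every loop below has length $T$ and counter $j$. Each instance of $\fn{Low}$ or $\fn{Exact}$ starts at a constant index $k$, with $p=\pi_k(a)$ and $\eta=\pi_k(b)$, where its congruences hold formally.

For $a>T+4$, consider the loop with invariant $\fn{Low}(a,j+2,p)$ and step $\fn{suc}$. It guarantees that $p_0=\alpha_{\nu_1}(a)$ for some $\nu_1\ge T+2$, and hence that $p_1\ge2^{T+2}$. Taking $a=T+5$ proves (i).

For (ii), run this loop with the given $a$, and call its result $v_1=\alpha_{\nu_1}(a)$. Let $\fn{Clock}(j,e,p,\eta)$ be
\[
\fn{Exact}(a,v_1,j,p,\eta)\ \wedge\ 0\le e<2a-5\ \wedge\ e\equiv(2-a)p_0+p_1\pmod{2a-5}.
\]
Setting $\lambda=2$ in~\eqref{eq:alpha} shows that $2^j\equiv(2-a)\alpha_j+\alpha_{j+1}\pmod{2a-5}$. So, for $0\le j\le T$, Lemma~\ref{lem:exact} shows that $\fn{Clock}$ implies $e=2^j$. It holds initially with $e=1$. For $j<T$ it is preserved by doubling $e$ and applying $\fn{suc}$; the quotient $r$ of the last congruence becomes $2r-p_0$.

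The second loop has invariant $\fn{Clock}\wedge\fn{Low}(a,2e,p')$ and applies $\fn{dbl}$ to $p'$. Since $2^{T+1}<a-2$, it guarantees that $v_2=p'_0$ equals $\alpha_{\nu_2}(a)$ for some $\nu_2\ge2^{T+1}$. The third loop restarts the clock, has invariant $\fn{Clock}\wedge\fn{Exact}(a,v_2,e,p'',\eta'')$, and applies $\fn{dbl}$ to $p''$ and $\eta''$. By Lemma~\ref{lem:exact} this is a routine, and it guarantees $p''=\pi_{2^T}(a)$. The output is $p''_1$.
\end{proof}

\section{Certificates for iteration}
\label{sec:markov}

We now prove Proposition~\ref{prop:horizon}. We first describe equations all of whose positive solutions arise from one solution by Vieta jumping. Modulo a large number, these jumps can be made to imitate any given algebraic map. A solution of bounded size then certifies an entire computation.

\subsection{Vieta actions}

Let $n\ge3$, and let $W$ be the group generated by $s_1,\dots,s_n$ subject only to $s_i^2=1$. Its elements are the \emph{reduced} words, those with no two equal adjacent letters. Put $u=s_1s_2\cdots s_n$ and $\one=(1,\dots,1)$. A polynomial is \emph{multilinear} if it has degree at most one in each variable.

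A multilinear polynomial $G(z_1,\dots,z_n)$ defines a right action $z\cdot_G\omega$ of $W$, in which $s_i$ replaces $z_i$ by $\partial_iG(z)-z_i$. On solutions of
\begin{equation}
\label{eq:mh}
z_1^2+\dots+z_n^2=G(z),
\end{equation}
this move exchanges the two roots of the equation regarded as a quadratic in $z_i$. Write $z_S=\prod_{i\in S}z_i$. We call $G$ \emph{dominant} if
\[
G=Kz_1\cdots z_n-\sum_{S\subsetneq\{1,\dots,n\}}k_Sz_S,
\qquad k_S\in\N,\qquad K=n+\sum_Sk_S\ge8,\qquad k_\emptyset\ge K/2.
\]
The next lemma is proved by the descent of Markov and Hurwitz~\cite{Hurwitz}. Versions with lower-order terms appear in~\cite{GM,CJW}.

\begin{lemma}[Orbit]
\label{lem:orbit}
Let $G$ be dominant.
\begin{enumerate}
\item[(i)] The positive integer solutions of~\eqref{eq:mh} are exactly the points $\one\cdot_G\omega$ with $\omega\in W$.
\item[(ii)] If $\omega$ is reduced, has length $\ell\ge1$ and ends in $s_i$, then the $i$th coordinate of $\one\cdot_G\omega$ is strictly the largest, and it lies between $K^{\ell/2}$ and $K^{n^\ell}$.
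\item[(iii)] For $t\ge1$, every coordinate of $\one\cdot_Gu^t$ is at least $K^{2^{t-2}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The point $\one$ is a solution. Moves preserve positivity, because the product of the two roots in $z_i$ is $\sum_{j\ne i}z_j^2+\sum_{S\not\ni i}k_Sz_S>0$.

Conversely, let $z\ne\one$ be a positive solution, $z_i$ a largest coordinate, and $\mu$ the maximum of the others. Let $\hat z$ be $z$ with $z_i$ replaced by $\mu$. The maximum of $\hat z$ is attained twice, so each $\hat z_j^2$ and each $\hat z_S$ is at most $\hat z_1\cdots\hat z_n$. Hence $\sum_j\hat z_j^2-G(\hat z)\le0$, and the inequality is strict if $\mu>1$, since $k_\emptyset>0$. If $\mu>1$, then $\mu$ lies strictly between the two roots. If $\mu=1$, then the roots are $1$ and $z_i>1$. In both cases $s_i$ decreases $z_i$, and we conclude by induction on $\sum_jz_j$.

(ii) Let $\Pi=\prod_{j\ne i}z_j$. At a positive integer point we have $K\Pi/2\le\partial_iG\le K\Pi$, because $k_\emptyset\ge K/2$. So if $z_i\le\Pi$, the move $s_i$ produces a coordinate between $\sqrt K\,\Pi$ and $K\Pi$, which is then strictly the largest. The hypothesis $z_i\le\Pi$ holds at $\one$, and whenever some other coordinate is largest. Thus it holds at every move of a reduced word, and the bounds follow by induction on $\ell$.

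(iii) After the first $u$, all coordinates are at least $\sqrt K$. Each further $u$ at least squares the least coordinate, since $\Pi$ has at least two factors.
\end{proof}

Dominant actions can imitate arbitrary ones, several at a time. For an integer $\iota\ge2$, put
\[
m_1=\iota^2+1,\qquad m_2=\iota,\qquad m_3=m_1m_2+1.
\]

\begin{lemma}[Lifting]
\label{lem:lift}
Let $G_1,G_2,G_3$ be multilinear integer polynomials and let $o_1,o_2,o_3\in\Z^n$. There is a dominant $G$ with $K\ge\iota$ such that, for each $r\in\{1,2,3\}$ and each $i$, the congruence
\[
z-\one\equiv z'-o_r\pmod{m_r}
\]
is formally preserved on passing from $(z,z')$ to $(z\cdot_Gs_i,\ z'\cdot_{G_r}s_i)$. The coefficients of $G$ are fixed polynomials in $\iota$, the points $o_r$ and the coefficients of the $G_r$.
\end{lemma}

\begin{proof}
Put $v_r=\one-o_r$ and $\tilde G_r(z)=G_r(z-v_r)+2\langle v_r,z\rangle+c_r$, with the constant $c_r$ chosen so that $\tilde G_r(\one)=n$. The action of $\tilde G_r$ is that of $G_r$ translated by $v_r$. Write $\tilde G_r=K_rz_1\cdots z_n-\sum_Sk_{r,S}z_S$, so that $K_r=n+\sum_Sk_{r,S}$.

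The $m_r$ are pairwise comaximal in the polynomial ring $\Z[\iota]$. The Chinese remainder theorem therefore gives polynomials $k'_S$ in the data with $k'_S\equiv k_{r,S}\pmod{m_r}$ for each $r$. With $M=m_1m_2m_3$, set
\[
k_S=k'_S+M(k'_S)^2\quad(S\ne\emptyset),
\qquad
k_\emptyset=k'_\emptyset+M\Bigl((k'_\emptyset)^2+n+\sum_{S\ne\emptyset}k_S\Bigr).
\]
These numbers define a dominant $G$ with $K\ge M$, and $G\equiv\tilde G_r\pmod{m_r}$ formally.
\end{proof}

Two of the three imitated actions will serve to recognise the powers of $u$. Write $z\star\omega$ for the linear action defined by $G_{\mathrm{lin}}=2\sum_{i<j}z_iz_j$. Each of its moves multiplies the norm by at most $2n$.

\begin{lemma}[Periodicity]
\label{lem:period}
If $\one\star\omega u=\one\star u\omega$, then $\omega=u^t$ for some $t\in\Z$.
\end{lemma}

\begin{proof}
Starting from $\one$ and following a reduced word, the coordinates stay positive and the one most recently changed is strictly the largest. So $\one$ has trivial stabiliser, and $\omega u=u\omega$.

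The Cayley graph of $W$ is a tree. Left multiplication by $u$ translates it along a unique line, whose edges are labelled periodically $1,\dots,n$. Since $\omega$ commutes with $u$, left multiplication by $\omega$ preserves this line, as well as the labels. It therefore takes the identity to a vertex at which the edges of the line are labelled $n$ and $1$. As $n\ge3$, these vertices are the powers of $u$.
\end{proof}

\subsection{Simulating an algebraic map}

Let $q_1,\dots,q_m$ be multilinear polynomials in $\xi_1,\dots,\xi_m$ with coefficients in $\Z[Y]$, such that $q_k$ does not contain $\xi_k$. Their \emph{sweep} $\Phi$ is the map that performs the assignments $\xi_k:=q_k(\xi)-\xi_k$ for $k=1,\dots,m$ in turn.

Every sweep is part of a Vieta action, once each variable is given a twin. Take $n=2m$ variables in the order $\xi_1,\xi'_1,\dots,\xi_m,\xi'_m$, and put
\[
G_{\mathrm{sim}}=\sum_k(\xi_k+\iota\xi'_k)\,q_k(\xi),
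\qquad
\xi^\sharp=(\xi_1,\iota\xi_1,\dots,\xi_m,\iota\xi_m).
\]
Modulo $\iota^2+1$, all factors $\xi_j+\iota\xi'_j$ vanish at $\xi^\sharp$. So the move on $\xi_k$ produces $q_k-\xi_k$. The following move on $\xi'_k$ produces $\iota(q_k-\xi_k)$, which restores the twin relation. Hence, formally,
\begin{equation}
\label{eq:twin}
\xi^\sharp\cdot_{G_{\mathrm{sim}}}u\equiv\Phi(\xi)^\sharp\pmod{m_1}.
\end{equation}

Sweeps are invertible and contain no tests. For large $Y$, however, they approximate both erasure and equality tests. Given designated coordinates $X_0,\dots,X_d$ of $\xi$, let $\fn{Round}(\xi,y)$ be the condition that $2|X_k-y_kX_0|<|X_0|$ for $k=1,\dots,d$. For each $\xi$, at most one $y\in\Z^d$ satisfies it.

\begin{lemma}[Simulation]
\label{lem:sim}
From an algebraic map $f:\Z^d\to\Z^d$ one can compute a sweep $\Phi$ with $m\ge2$, a polynomial map $x\mapsto\xi^0$ and an integer $\gamma\ge3$ with the following property. Let $\xi^t=\Phi^t(\xi^0)$ and $\beta=2+\sum_kx_k^2$. For all $t\ge0$ and all integers $Y\ge\beta^{2^{\gamma(t+1)}}$, we have $\fn{Round}(\xi^t,f^t(x))$ and $\|\xi^t\|\le Y^{2^{\gamma t}}$.
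\end{lemma}

\begin{proof}
At first we treat $Y$ as an indeterminate. Degrees are degrees in $Y$, and limits are as $Y\to\infty$.

\proofpart{Tests}
Each component $f_k(y)$ is a polynomial in $y$ and the indicator functions of finitely many equations $e_j(y)=0$, and it is multilinear in the indicators. Replace the $j$th indicator by $1/(1+Ye_j(y)^2)$. This gives fractions $h_k/h_0$ with $h_k\in\Z[Y,y]$ and $h_0=\prod_j(1+Ye_j^2)$.

Suppose that $\rho\in\mathbb Q(Y)^d$ tends to $y\in\Z^d$. If $e_j(y)=0$, then $e_j(\rho)=O(1/Y)$, so $1+Ye_j(\rho)^2$ tends to $1$. Otherwise it tends to infinity. Hence
\begin{equation}
\label{eq:limit}
h_k(\rho)/h_0(\rho)\to f_k(y)\qquad\mbox{and}\qquad\deg h_0(\rho)\ge0.
\end{equation}

\proofpart{The sweep}
Choose $\delta\ge1$ so that $H_k(X)=X_0^\delta\,h_k(X_1/X_0,\dots,X_d/X_0)$ is a polynomial for $k=0,\dots,d$. Our variables are $\delta$ copies of $X=(X_0,\dots,X_d)$, together with $Z=(Z_0,\dots,Z_d)$. We make $H$ multilinear by taking the $\delta$ factors of each monomial from different copies. The sweep performs
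\[
Z:=Y\,H(X)-Z,\qquad\mbox{and then}\qquad X:=Y\,Z-X\ \mbox{ on every copy}.
\]
Initially $Z=0$ and each copy is $(1,x)$. The copies are equal after every sweep.

We claim that after $t$ sweeps $X_0\ne0$, $\deg Z_k\le\deg X_0$ for all $k$, and $X_k/X_0\to f^t(x)_k$ for $k\ge1$. This is clear for $t=0$. Assume it for $t$, and let $Z',X'$ be the next values. By~\eqref{eq:limit}, the degree of $YH_0(X)$ exceeds $\deg X_0$, and so exceeds the degree of every $Z_k$ and every $X_k$. Therefore $\deg Z'_0=\deg YH_0(X)$ and $Z'_k/Z'_0\to f^{t+1}(x)_k$. In particular $\deg Z'_k\le\deg Z'_0$. The subtracted terms are negligible in $X'=YZ'-X$ too, so $X'$ has the same limiting ratios and $\deg X'_0=\deg Z'_0+1$. This proves the claim.

\proofpart{Bounds}
Since $\Phi$ and $f$ are given by finitely many polynomials, there is a $\gamma\ge3$ such that one application raises any bound $N\ge2$ to at most $N^{2^\gamma}$. This applies to $\|f^t(x)\|$; to the sum of the absolute values of the coefficients of each $\xi^t_k\in\Z[Y]$; and, for a positive integer $Y$, to $\max(Y,\|\xi^t\|)$. The last case gives the stated bound on $\|\xi^t\|$.

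Now let $N=\beta^{2^{\gamma t}}$, $y=f^t(x)$ and $\Delta=\deg X_0$. By the claim, $X_k-y_kX_0$ has degree less than $\Delta$. At an integer $Y\ge N^8$ we therefore have $|X_k-y_kX_0|\le2N^2Y^{\Delta-1}$ and $|X_0|\ge Y^\Delta-NY^{\Delta-1}\ge Y^\Delta/2$. Since $Y>8N^2$, the condition $\fn{Round}(\xi^t,y)$ follows.
\end{proof}

\subsection{The certificate}

\begin{proof}[Proof of Proposition~\ref{prop:horizon}]
Apply Lemma~\ref{lem:sim} to the map $(y,t)\mapsto(f(y),t+1)$ with initial point $(x,0)$, so that the simulation counts its own steps. Put $n=2m$, $\kappa=n^2$ and $\tau=2\gamma\kappa T$.

\proofpart{Preparation}
Using Proposition~\ref{prop:pow}, run in sequence routines guaranteeing
\[
a_0\ge2^{\tau+2},\qquad Y=\fn{pow}(a_0+\beta,\tau),\qquad V=\fn{pow}(Y+1,\tau).
\]
Then $Y\ge\max(a_0,\beta^{2^\tau})$ and $V\ge Y^{2^\tau}$. Put $\iota=2V+1$, so that each $m_r$ exceeds $2V$. Let $G$ and $K$ be given by Lemma~\ref{lem:lift} for
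\[
(G_1,o_1)=(G_{\mathrm{sim}},(\xi^0)^\sharp),\qquad
(G_2,o_2)=(G_{\mathrm{lin}},\one),\qquad
(G_3,o_3)=(G_{\mathrm{lin}},\one\star u).
\]
The coefficients of $G$ are polynomials in $x,Y,V$. Since $K\ge\iota\ge2^{\kappa T+2}$, one more routine guarantees $U=\fn{pow}(K+1,\kappa T)$, whence
\begin{equation}
\label{eq:U}
K^{2^{\kappa T}}\le U\le K^{2^{\kappa T+1}}.
\end{equation}
The preparation has length $cT$ for a constant $c$. We record two consequences of these choices.
\begin{enumerate}
\item[(A)] If $\omega$ has length at most $2^{\kappa T+2}$, then $\one\star\omega$ and $\one\star u\omega$ have norm at most $(2n)^{2^{\kappa T+2}+n}\le Y^{2^\tau}\le V$.
\item[(B)] If $0\le t\le\kappa T+3$, then $\gamma(t+1)\le\tau$. So $\|\xi^t\|\le V$ and $\fn{Round}(\xi^t,(f^t(x),t))$, by Lemma~\ref{lem:sim}.
\end{enumerate}

\proofpart{The invariant}
The final loop has length $T$, variables $z,\xi,g,h,y$, and output $y$. Its invariant at $j$ is the conjunction of:
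\begin{enumerate}
\item[(I1)] $z$ satisfies~\eqref{eq:mh}, and $1\le z_i\le z_n\le U$ for all $i$;
\item[(I2)] $z-\one$ is congruent to $\xi^\sharp-o_1$ modulo $m_1$, to $g-o_2$ modulo $m_2$, and to $h-o_3$ modulo $m_3$;
\item[(I3)] $\|\xi\|,\|g\|,\|h\|\le V$;
\item[(I4)] $g\star u=h$;
\item[(I5)] $\fn{Round}(\xi,(y,j))$.
\end{enumerate}
We claim that, for $0\le j\le T$, these hold if and only if
\begin{equation}
\label{eq:honest}
z=\one\cdot_Gu^j,\qquad\xi=\xi^j,\qquad g=\one\star u^j,\qquad h=\one\star u^{j+1},\qquad y=f^j(x).
\end{equation}

Assume~\eqref{eq:honest}. Then (I1) follows from Lemma~\ref{lem:orbit} and~\eqref{eq:U}, since $n^{nj}\le2^{\kappa T}$. Condition (I2) follows from Lemma~\ref{lem:lift} and~\eqref{eq:twin}. Conditions (I3) and (I5) follow from (A) and (B), and (I4) is clear.

Conversely, assume (I1)--(I5). By Lemma~\ref{lem:orbit}(i), $z=\one\cdot_G\omega$ for a reduced word $\omega$. By Lemma~\ref{lem:orbit}(ii) and~\eqref{eq:U}, its length is at most $2^{\kappa T+2}$. Lemma~\ref{lem:lift} and (I2) give $g\equiv\one\star\omega\pmod{m_2}$ and $h\equiv\one\star u\omega\pmod{m_3}$. By (A) and (I3), all four vectors have norm at most $V$, so both congruences are equalities. Now (I4) and Lemma~\ref{lem:period} show that $\omega=u^t$ for some $t\in\Z$.

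If $t$ were negative, then $\omega$ would end in $s_1$, giving $z_1>z_n$. So $t\ge0$. Also $t\le\kappa T+3$, by Lemma~\ref{lem:orbit}(iii) and~\eqref{eq:U}. Lemma~\ref{lem:lift},~\eqref{eq:twin} and (I2) give $\xi\equiv\xi^t\pmod{m_1}$, and so $\xi=\xi^t$ by (B) and (I3). Finally, (B) and (I5) give $(y,j)=(f^t(x),t)$. This proves the claim.

\proofpart{The loop}
We start from~\eqref{eq:honest} with $j=0$ and all quotients zero. Each step applies
\[
(z,\xi,g,h,y)\ \mapsto\ (z\cdot_Gu,\ \Phi(\xi),\ g\star u,\ h\star u,\ f(y)).
\]
By Lemma~\ref{lem:lift} and~\eqref{eq:twin}, the congruences in (I2) are preserved formally. The claim gives (R1) and (R2), and shows that the invariant implies $y=f^j(x)$. Running this loop after the preparation yields the required routine.
\end{proof}

\section{Quantifier-free cyclic proofs}
\label{sec:complete}

We return to programs over $\N$. Represent each integer component of $w$ as the difference of two logical variables. A condition then becomes a quantifier-free assertion, by moving negative monomials across each relation. A piecewise polynomial map becomes a tuple of expressions, because $1\monus(E\monus E')$ is the indicator of $E\le E'$, and indicators are closed under Boolean operations.

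All three completeness proofs use the same assertions. Fix a triple $\htriple{P}{C}{Q}$, let $\bar x$ list the $d$ variables of $C$, and let $\bar x^0,\bar y,w$ be fresh. Let $f$ be an algebraic map preserving natural tuples, whose first $1+d$ coordinates hold a configuration of $C$. Let $\bar s$ be a tuple of expressions in logical variables, beginning with $(\#C,\bar x^0)$, that gives the initial point. With $J$ from Theorem~\ref{thm:realtime}, put
\[
A\ =\ P[\bar x^0/\bar x]\wedge J(\bar s,\bar y,w),
\qquad
A_D\ =\ A\wedge(y_0,\dots,y_d)=(\#D,\bar x).
\]
Let $\theta$ substitute $f(\bar y)$ for $\bar y$ and $\fn{next}(\bar s,w)$ for $w$. It involves only logical variables, and leaves $Q$ unchanged. By Theorem~\ref{thm:realtime}(b) we have $A\models A\theta$. By (c), $A$ implies that $\bar y$ is an iterate of $\bar s$. Finally, by (a), the triple $\htriple{P}{C}{Q}$ is derivable from $\htriple{A_C}{C}{Q}$ as follows, where $\theta_0$ substitutes $\bar s$ for $\bar y$ and $\fn{init}(\bar s)$ for $w$:
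\[
\rl{\rl{\rl{\htriple{A_C}{C}{Q}}{\htriple{A_C\theta_0}{C}{Q}}{Sub}}{\htriple{P\wedge\bar x^0=\bar x}{C}{Q}}{C$\models$}}{\htriple{P}{C}{Q}}{Name}
\]

\begin{theorem}[Relative completeness for partial correctness]
\label{thm:partial}
Let $C$ be algebraic and $P,Q$ quantifier-free. Then $\htriple{P}{C}{Q}$ is valid in \PHL{} if and only if it has a quantifier-free cyclic proof in \PHL. The rule (Case) is not needed.
\end{theorem}

\begin{proof}
One direction is Proposition~\ref{prop:sound}. For the other, let $f$ extend the step function of $C$ and let $\bar s=(\#C,\bar x^0)$. We derive $\htriple{A_D}{D}{Q}$ for each of the finitely many continuations $D$.

\proofpart{Case $D\ne\cskip$}
Apply the symbolic execution rule for $D$, and let $\htriple{A'}{D'}{Q}$ be one of its premises. The assertion $A'$ implies both $A$ and $f(\bar y)=(\#D',\bar x)$. Hence $A'\models A_{D'}\theta$. So (C$\models$) and (Sub) reduce the premise to $\htriple{A_{D'}}{D'}{Q}$. We form a backlink if this judgement has been expanded already, and otherwise expand it in turn.

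\proofpart{Case $D=\cskip$}
The assertion $A_{\cskip}$ implies that $\bar x$ is the result of running $C$ from the values $\bar x^0$, which satisfy $P$. By validity, $A_{\cskip}\models Q$. We close the branch by (C$\models$) and (CSkip).

\medskip
Every cycle passes through a symbolic execution rule, so this is a cyclic proof.
\end{proof}

\begin{remark}
The pre-proof is computed from the triple without any search. All its entailments hold by construction except $A_{\cskip}\models Q$, which is equivalent to validity. If $\theta$ is inserted into the program as ghost code, the assertions $A_D$ become ordinary invariants. Thus, for algebraic programs, quantifier-free assertions also suffice for axiomatic \PHL{} extended with the auxiliary variable rule of Owicki and Gries~\cite{OG}.
\end{remark}

Say that a triple has \emph{primitive recursive time} if the running time of $C$ from states satisfying $P$ is bounded by a primitive recursive function of the values of the variables of $P$ and $C$.

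\begin{theorem}[Total correctness]
\label{thm:total}
Let $C$ be algebraic and $P,Q$ quantifier-free. Then $\htriple{P}{C}{Q}$ has a quantifier-free cyclic proof in \THL, with (Case) allowed, if and only if it is valid in \THL{} and has primitive recursive time. If the time bound is a polynomial, then (Case) is not needed.
\end{theorem}

\begin{proof}
\textbf{If.}
Consider the following algebraic \emph{countdown} on tuples $(b,c_1,\dots,c_k)$. If all $c_i$ are zero, it does nothing. Otherwise it takes the least $i$ with $c_i\ne0$, decrements $c_i$, sets $c_{i-1}:=b$ if $i>1$, and increments $b$. Started from $(b,0,\dots,0,1)$, it runs for $F_k(b)-b$ steps, where
\[
F_1(b)=b+1,\qquad F_{i+1}(b)=F_i^{\,b}(b+1).
\]
These are the levels of an Ackermann hierarchy, so every primitive recursive function is eventually dominated by one of them. We can therefore choose $k$, and start $b$ at a constant plus the sum of the initial values, so that the countdown lasts at least as long as $C$. For a polynomial bound we instead take $k=1$ and start $c_1$ at the bound.

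Let $f$ run $C$ and the countdown side by side, so that $b,c_1,\dots,c_k$ are among the variables $\bar y$. For $D\ne\cskip$, the assertion $A_D$ implies that some $c_i$ is nonzero. We proceed as in Theorem~\ref{thm:partial}, but first use $k-1$ applications of (Case) to determine the least such $i$. In that branch $\theta$ may be replaced by a substitution $\theta_i$ with the same values, which maps $c_i$ to $c_i\monus1$ and leaves $c_{i+1},\dots,c_k$ unchanged. After symbolic execution, we pass by (C$\models$) to $A_{D'}\theta_i\wedge c_i\monus1<c_i$, then by (C$\models$) to $A_{D'}\theta_i$, and then by (Sub) to $A_{D'}$.

This segment has a progressing trace from $c_i$ to $c_i$, and a trace from $c_j$ to $c_j$ for each $j>i$. On an infinite path, the largest $i$ selected infinitely often yields an infinitely progressing trace.

\proofpart{Only if}
Validity follows from Proposition~\ref{prop:sound}. For the time bound we use the Ramsey argument from size-change termination~\cite{LJB,BenAmram}. Let $\sigma\models P$. We may assume that $\sigma$ is zero outside the variables of $P$ and $C$, and we let $N\ge2$ bound its values. Follow the path of $\sigma$, whose length bounds the running time. Let $\mathbf v_j$ list the values in $\sigma_j$ of all expressions occurring in preconditions of the proof. Each state is obtained from its predecessor by fixed expressions, so $\|\mathbf v_j\|\le N^{2^{O(j+1)}}$.

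Colour each pair $j<j'$ of visits to the same node by the set of triples $(E,E',\epsilon)$ such that some trace leads from $E$ at $j$ to $E'$ at $j'$, with $\epsilon$ recording whether it progresses. There are finitely many colours, and the colour of a concatenation is determined by those of its parts. Suppose that all three pairs from $j<j'<j''$ have the same colour. Then every repetition of the segment from $j$ to $j'$ has this colour too. Repeating that segment forever gives a descending path, so the colour contains a progressing trace from some $E$ to itself. Hence $E$ has a smaller value at $j'$ than at $j$.

By Ramsey's theorem, there is thus an $R$, depending only on the proof, such that $(\mathbf v_j)$ has no componentwise non-decreasing subsequence of length $R$. For fixed $R$, fixed dimension and a fixed primitive recursive $g$, the length of such a sequence with $\|\mathbf v_j\|\le g(N+j)$ is bounded by a primitive recursive function of $N$~\cite{McAloon,FFSS}. This gives the result.
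\end{proof}

Finally we consider programs with unrestricted order tests and subtraction. These operations can be carried out by counting, but that takes cycles in which no command is executed.

\begin{theorem}[Arbitrary programs]
\label{thm:relaxed}
Let $C$ be any program, let $P,Q$ be quantifier-free, and allow (Case). Then $\htriple{P}{C}{Q}$ has a quantifier-free relaxed proof in \PHL{} if and only if it is valid in \PHL. It has one in \THL{} if and only if it is valid in \THL{} and has primitive recursive time.
\end{theorem}

\begin{proof}
The ``only if'' arguments above apply unchanged, since the time bound used only that infinite paths are descending.

Conversely, the step function of $C$ is computed by a register machine within $q(\bar x)$ steps, for some polynomial $q$. Define an algebraic map $f$ on a configuration of $C$, a state of this machine and a counter $r$, which is initially zero.
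\begin{itemize}
\item If $r=0$, it loads the configuration into the machine and sets $r$ to one more than the bound $q$.
\item If $r>1$, it advances the machine, unless that has finished, and decrements $r$.
\item If $r=1$, it replaces the configuration by the machine's result and sets $r$ to $0$.
\end{itemize}
For each $D$ we use two judgements, with preconditions $A_D\wedge r=0$ and $A_D\wedge r>0$. The first is closed as before if $D=\cskip$. Otherwise it reduces to the second by (C$\models$) and (Sub). In the second we apply (Case). If $r=1$, then $A$ implies that the machine holds the correct next configuration. So symbolic execution, (C$\models$) and (Sub) lead to judgements with preconditions $A_{D'}\wedge r=0$. If $r>1$, then (C$\models$) and (Sub) lead back to the same judgement, with a progressing trace through $r\monus1<r$.

An infinite path that is not executing eventually stays in one such cycle, and so is descending. This settles \PHL. For \THL, also advance the countdown of Theorem~\ref{thm:total} at the steps with $r=1$, leaving its variables unchanged at the others. Then the executing paths are descending as well.
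\end{proof}

\section{Conclusions and future work}
\label{sec:conclusion}

Axiomatic and cyclic Hoare logic prove the same triples when all arithmetical assertions are available, but they differ greatly in the assertions they need. For quantifier-free specifications of algebraic programs, we have seen that
\begin{itemize}
\item axiomatic proofs of partial correctness may need undecidable assertions, whereas cyclic proofs need no quantifiers;
\item quantifier-free cyclic proofs with case distinction establish total correctness precisely within primitive recursive time;
\item the logical variables of a cyclic proof can hold a Diophantine witness to the whole computation, and the substitution rule can keep it up to date.
\end{itemize}

The closest earlier result that we know is the positive half of~\cite{ABM}, extended to parallel programs in~\cite{Apt}: with an auxiliary counter, decidable assertions suffice. Such assertions may simply rerun the program. Our contribution is to replace them by polynomial constraints, without any stronger function symbols. In arithmetic, Das~\cite{Das} showed that cycles can save one block of quantifiers compared with induction, and our use of (Sub) rests on the same principle. The lowest level he considers still has bounded quantifiers, and his cycles are not tied to the steps of a program. Ghost variables play a comparable role in the complete axiomatisation of invariants of differential equations by Platzer and Tan~\cite{PT}. Theorem~\ref{thm:realtime} is also reminiscent of Valiant's incrementally verifiable computation~\cite{Valiant}, with integers of unbounded size in place of cryptographic assumptions.

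On the number-theoretic side, the sequences $\alpha_k$, their congruences and Lemma~\ref{lem:div} belong to the classical proof of the DPRM theorem~\cite{Mat}, and Pell equations over quadratic rings were used by Denef~\cite{Denef}. Lemma~\ref{lem:orbit} is a mild variant of results in~\cite{Hurwitz,GM,CJW}. The twin variables in~\eqref{eq:twin} imitate a device from the mechanics of dissipative systems~\cite{Bateman}. To our knowledge, the two-homomorphism argument of Lemma~\ref{lem:exact} is new, as is the use of Markov--Hurwitz equations to certify computations. The recent single-fold theorem~\cite{OpenAI} controls the number of Diophantine witnesses, whereas ours controls the cost of updating them.

Our results do not give a practical method of proof search. The polynomials are very large, and the final entailment is necessarily undecidable in general. Two theoretical questions also remain. First, we have not settled whether Theorem~\ref{thm:partial} holds for unrestricted order tests under the original soundness condition. Lemma~\ref{lem:sim} does not extend to them, because the sign of an integer is not a limit of rational functions of bounded degree. Second, we have not treated reverse Hoare logic, where a proof must find an initial state for each final state. It would be interesting to know which reverse triples have quantifier-free cyclic proofs when every cycle has to execute a command.

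\begin{thebibliography}{99}\small

\bibitem{Apt} K.~R. Apt. Recursive assertions and parallel programs. \emph{Acta Informatica} 15:219--232, 1981.

\bibitem{ABM} K.~R. Apt, J.~A. Bergstra and L.~G.~L.~T. Meertens. Recursive assertions are not enough --- or are they? \emph{Theoretical Computer Science} 8:73--87, 1979.

\bibitem{Bateman} H.~Bateman. On dissipative systems and related variational principles. \emph{Physical Review} 38:815--819, 1931.

\bibitem{BenAmram} A.~M. Ben-Amram. General size-change termination and lexicographic descent. In \emph{The Essence of Computation}, LNCS 2566. Springer, 2002.

\bibitem{BG} A.~Blass and Y.~Gurevich. Inadequacy of computable loop invariants. \emph{ACM Transactions on Computational Logic} 2(1):1--11, 2001.

\bibitem{BBC} J.~Brotherston, R.~Bornat and C.~Calcagno. Cyclic proofs of program termination in separation logic. In \emph{POPL}, 2008.

\bibitem{BLDO} J.~Brotherston, Q.~L. Le, G.~Desai and Y.~Oda. Cyclic proofs in Hoare logic and its reverse. In \emph{MFPS 2025}, ENTICS 5, 2025.

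\bibitem{CJW} Z.~Chen, Z.~Jia and W.~Wu. The logarithmic asymptotic phenomenon for generalized Markov--Hurwitz equations. arXiv:2605.05075, 2026.

\bibitem{Cook} S.~A. Cook. Soundness and completeness of an axiom system for program verification. \emph{SIAM Journal on Computing} 7(1):70--90, 1978.

\bibitem{Das} A.~Das. On the logical complexity of cyclic arithmetic. \emph{Logical Methods in Computer Science} 16(1), 2020.

\bibitem{DPR} M.~Davis, H.~Putnam and J.~Robinson. The decision problem for exponential Diophantine equations. \emph{Annals of Mathematics} 74:425--436, 1961.

\bibitem{Denef} J.~Denef. Hilbert's tenth problem for quadratic rings. \emph{Proceedings of the AMS} 48:214--220, 1975.

\bibitem{FFSS} D.~Figueira, S.~Figueira, S.~Schmitz and Ph.~Schnoebelen. Ackermannian and primitive-recursive bounds with Dickson's lemma. In \emph{LICS}, 2011.

\bibitem{GM} Y.~Gyoda and K.~Matsushita. Generalization of Markov Diophantine equation via generalized cluster algebra. arXiv:2201.10919, 2022.

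\bibitem{Hoare} C.~A.~R. Hoare. An axiomatic basis for computer programming. \emph{Communications of the ACM} 12(10):576--580, 1969.

\bibitem{Hurwitz} A.~Hurwitz. \"Uber eine Aufgabe der unbestimmten Analysis. \emph{Archiv der Mathematik und Physik} (3) 11:185--196, 1907.

\bibitem{LJB} C.~S. Lee, N.~D. Jones and A.~M. Ben-Amram. The size-change principle for program termination. In \emph{POPL}, 2001.

\bibitem{Mat} Yu.~V. Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press, 1993.

\bibitem{McAloon} K.~McAloon. Petri nets and large finite sets. \emph{Theoretical Computer Science} 32:173--183, 1984.

\bibitem{OpenAI} OpenAI. Single-fold Diophantine representations. Preprint, \texttt{github.com/openai/math}, 2026.

\bibitem{Overmars} M.~H. Overmars. \emph{The Design of Dynamic Data Structures}. LNCS 156. Springer, 1983.

\bibitem{OG} S.~Owicki and D.~Gries. An axiomatic proof technique for parallel programs I. \emph{Acta Informatica} 6:319--340, 1976.

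\bibitem{PT} A.~Platzer and Y.~K. Tan. Differential equation invariance axiomatization. \emph{Journal of the ACM} 67(1), 2020.

\bibitem{Simpson} A.~Simpson. Cyclic arithmetic is equivalent to Peano arithmetic. In \emph{FoSSaCS}, 2017.

\bibitem{TB} G.~Tellez and J.~Brotherston. Automatically verifying temporal properties of pointer programs with cyclic proof. \emph{Journal of Automated Reasoning} 64:555--578, 2020.

\bibitem{Valiant} P.~Valiant. Incrementally verifiable computation or proofs of knowledge imply time/space efficiency. In \emph{TCC}, 2008.

\end{thebibliography}

\end{document}
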